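# The Limits of Post-Estimation Correction in Federated Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a drift correction can enter a local Adam optimizer before moment estimation or after it. Known arguments against the second placement concern particular methods with wrong fixed points, and they no longer apply once the server receives raw gradients. We prove a lower bound on the placement itself. Consider $L$-smooth non-convex client losses that differ only by linear terms, with initial gap $\mathcal F$, exact gradients with entries bounded by $G$, and large dimension $d$. Let clients run Adam with $\epsilon=0$, no running maximum, step sizes at most $\eta$, and memory $\tau=1/(1-\max\{\beta_1,\beta_2\})$. Every randomized protocol that adds a per-round correction to the Adam direction needs $\Omega(\min\{L,G/(\eta\tau)\}\mathcal F/\delta^2)$ rounds to reach gradient norm $\delta$. This holds even with $e^{\sqrt d}$ local steps per round and a server that sees every local gradient. It also holds if the correction may vary during the first $\tau$ steps, and is then tight for $\beta_1\le\beta_2$ and $\eta\le(1-\beta_1)G/(20L)$. In contrast, for $\beta_1\le\beta_2$, pre-estimation correction needs two rounds and a number of local steps linear in $d$.

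## 1 Introduction

Federated learning saves communication by letting clients take many optimization steps between rounds. With heterogeneous data these steps drift, and methods such as `SCAFFOLD` (Karimireddy et al., 2020) add a correction to cancel the drift. For SGD it makes no difference whether the correction is added to the gradient or to the update. For Adam (Kingma & Ba, 2015), these are different algorithms.

Chen et al. (2025) study this choice. Their method `FAdamGC` corrects the gradient before moment estimation, while their baseline `FA-NT` corrects the final direction. Their general Adam bounds for the two methods differ by a factor $K$, the number of local steps, in a lower-order term, and they note that this gives only a limited separation. The revised version of their paper shows that `FA-NT` can stop at a non-stationary point. That failure comes from storing directions in the trackers, and it can be repaired without moving the correction. This leaves two questions:

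1. *How far can **post-estimation correction** be improved by redesigning the trackers, the correction and the server?*
2. *How large can the **gap in communication rounds** between the two placements be when both have the same information?*

**Key Challenges.** Classical communication lower bounds use clients with different Hessians, so they apply equally to both placements. To separate the placements, we work with clients that each hold the whole objective up to a known linear term. We must then show that Adam cannot use this information. Its response in one step is small, but this does not suffice, because small responses could accumulate over very many steps.

**Our Contributions.** We answer both questions for exact gradients, bounded local step sizes and large dimension.

- We prove a round lower bound for all post-estimation protocols. For Adam with $\epsilon=0$ and no running maximum, it does not depend on $K$. We also give $K$-dependent bounds for $\epsilon>0$ and for the running maximum (Theorem 5.2).
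- We match the $K$-independent bound when $\beta_1\le\beta_2$, the step size is in a stable range, and the correction may vary during the first $\tau$ steps. Local steps then reduce the number of rounds by a factor of order $1+\eta\tau L/G$ and no more (Theorem 5.3).
- For $\epsilon=0$, $\beta_1\le\beta_2$, no running maximum and $\eta\le G/(L\tau)$, we obtain the largest possible separation. With enough local steps, pre-estimation correction takes two rounds, while post-estimation correction takes as many as gradient descent (Corollary 5.5).

## 2 Related Works

**Client-Drift Compensation in FL.** Corrected local steps save rounds when client Hessians are similar (Shamir et al., 2014; Karimireddy et al., 2020). Lower bounds for unrestricted local computation scale with the Hessian dissimilarity (Arjevani & Shamir, 2015; Patel et al., 2022), so they vanish on our problem class. Tovmasyan et al. (2026) prove a $K$-independent lower bound for `SCAFFOLD` itself on identical convex clients, caused by partial participation. Ours allows full participation and any server.

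**Adaptive Optimizers.** Wrong limit points are known for sign-based voting (X. Chen et al., 2020), local adaptive methods (Wang et al., 2021), local Muon (Takezawa et al., 2025) and `FA-NT`. Each of these results concerns a specified update rule. We know of no earlier round lower bound for a placement of the correction.

**Tools.** We use the hard function and random embedding argument of Carmon et al. (2020), with constants from Arjevani et al. (2023). Scale-invariant systems are known to adapt exactly to constant inputs (Shoval et al., 2010), and Adam's first-order response to changes of gradient scale is studied by Fernández-Hernández et al. (2026). Our feedback estimates are small-gain arguments (Zames, 1966). The new step is to control Adam's accumulated nonlinear response, in closed loop, uniformly in time.

## 3 Background and Preliminaries

**System Model.** There are $n\ge2$ clients, and the objective is $f=\frac1n\sum_i f_i$ on $\mathbb R^d$. A point is *$\delta$-stationary* if $\|\nabla f(x)\|\le\delta$ in the Euclidean norm. Products, quotients and roots of vectors are taken entrywise, with $0/0=0$. The letters $c,C$ denote positive absolute constants.

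**Local Adam.** Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon\ge0$. Put $\beta=\max\{\beta_1,\beta_2\}$ and $\tau=1/(1-\beta)$. On inputs $\hat g_k$, Adam computes

$$m_k=\beta_1m_{k-1}+(1-\beta_1)\hat g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)\hat g_k^2,\qquad D_k=\frac{m_k}{\sqrt{v_k}+\epsilon}.\tag{1}$$

This is the form used in the revised version of Chen et al. (2025). Their original pseudocode uses the *running maximum* $\hat v_k=\max\{\hat v_{k-1},v_k\}$ in the denominator. We use (1) unless stated otherwise.

**Post-Estimation Protocols.** Fix $\eta,G>0$ and integers $K,N\ge1$. In each round, the server sends each client an *instruction* consisting of:

- a starting point $x_1$ and a number of steps $K'\le K$;
- a vector of step sizes $\boldsymbol\eta\in[0,\eta]^d$;
- initial moments $m_0\in[-G,G]^d$ and $v_0\in[0,G^2]^d$, and $\hat v_0\ge0$ if a running maximum is used;
- corrections $z_1,z_2,\ldots\in\mathbb R^d$, with $z_k=z_N$ for $k\ge N$.

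Client $i$ then runs

$$\hat g_k=\nabla f_i(x_k),\qquad x_{k+1}=x_k-\boldsymbol\eta\,(D_k+z_k),\qquad k=1,\ldots,K'.\tag{2}$$

It returns $x_1,\ldots,x_{K'+1}$ and its raw gradient at each of these points. The instructions and the output after $T$ rounds are arbitrary measurable functions of earlier replies and a random seed.

`FA-NT` is the case $N=1$, $z=y-y_i$, where $y$ and $y_i$ are the server and client trackers. The model also covers partial participation, selective tracking, any server optimizer, and moments that are reset, kept or averaged. A *pre-estimation* protocol instead uses $\hat g_k=\nabla f_i(x_k)+z_k$ and $x_{k+1}=x_k-\boldsymbol\eta D_k$.

## 4 Design of the Hard Instance

### 4.1 Motivation and Challenges

**Why Fixed Points Do Not Decide the Question.** A server that knows the raw gradients at $x_1$ can compute $D_1$. It can therefore choose $z_1$ so that (2) is a gradient step on $f$. Post-estimation correction can thus have the right fixed points. What remains in question is the value of further local steps.

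**What Adam Forgets.** Informally, take $\epsilon=0$ and a coordinate whose gradient is $b(1+a_k)$, with a large offset $b>0$ and a small signal $a_k$. Then $D_k\approx1+A_k-B_k$, where $A_k$ and $B_k$ are moving averages of the same signal with rates $\beta_1$ and $\beta_2$. The correction can cancel the $1$, but the sum of $A_k-B_k$ telescopes. A persistent signal therefore moves the iterate for about $\tau$ steps and then stops moving it. Pre-estimation correction removes the offset before Adam sees it.

### 4.2 The Construction

**Key Idea.** We hide a chain of directions under a large client offset. Revealing a new direction requires moving a constant distance along the previous one, and Adam forgets the signal before it has moved that far.

Let $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}dr$, and define

$$F_t(y)=-\Psi(1)\Phi(y_1)+\sum_{i=2}^t\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big],\qquad F_0=0.$$

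**Fact 4.1** (Carmon et al., 2020, Lemmas 2–3; Arjevani et al., 2023, Lemma 2). *For $t\ge1$, we have $F_t(0)-\inf F_t\le12t$ and $\|\nabla F_t\|_\infty\le23$, and $\nabla F_t$ is $152$-Lipschitz. If $|y_t|<1$, then some $i\le t$ has $|y_i|<1$ and $|\partial_iF_t(y)|>1$.*

For a chain of length $M$, set $R=10^5M$ and $w=R/\sqrt d$. Let $p$ be the odd function whose derivative is $1$ on $[0,w]$, falls linearly to $0$ on $[w,2w]$, and vanishes afterwards. Let $P(s)=\int_0^sp\ge0$. For $u_1,\ldots,u_M\in\{\pm d^{-1/2}\}^d$ and $U_t=[u_1,\ldots,u_t]$, define

$$h_t(x)=F_t\big(U_t^\top p(x)\big)+\tfrac14\sum_{j=1}^dP(x_j),\qquad 0\le t\le M.\tag{3}$$

Up to scaling, client $i$ holds $h_M(x)+b_i\sum_jx_j$, where $\sum_ib_i=0$. The entrywise map $p$ replaces the radial projection of Carmon et al. It keeps every entry of $\nabla h_t$ small at every point.

## 5 Convergence Analysis

The proofs are in Appendices A–C.

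**Assumption 5.1** (Shifted Losses). The function $f$ is $L$-smooth, and $f(0)-\inf f\le\mathcal F$. Each $f_i-f$ is linear, and $\|\nabla f_i(x)\|_\infty\le G$ for all $i$ and $x$.

Such problems have no gradient noise and satisfy the smoothness, bounded gradient and bounded heterogeneity assumptions of Chen et al. (2025). The last two hold with Euclidean constants of order $G\sqrt d$. As in that paper, only $f$ needs to be bounded below.

**Theorem 5.2** (Lower Bound). *Let*

$$\lambda=\frac{G}{\eta\,(\tau+K\epsilon/G)},\qquad 1\le T\le c\,\frac{\min\{L,\lambda\}\,\mathcal F}{\delta^2}.$$

*(a) There is a $d_0$, depending only on $n,L,\mathcal F,\delta,G,\eta,N,\beta_1,\beta_2$ and the product $K\epsilon$, such that the following holds for all $d\ge\max\{d_0,\log^2K\}$. For every $T$-round post-estimation protocol, there is a problem satisfying Assumption 5.1 on which the output fails to be $\delta$-stationary with probability at least $0.9$.*

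*(b) With the running maximum, the same holds with $\lambda=G/(\eta\sqrt\tau K^2)$ and a $d_0$ that may depend on $K$.*

**Novelty in the Proof.** Linearizing Adam leaves an error in every step, and adding these errors would cost a factor $K$. We show that the error is a telescoping term plus a term controlled by the squared increments of the gradient. We then show that these squared increments have a bounded sum along every local trajectory, however long it is.

**Theorem 5.3** (Matching Upper Bound). *Let $\epsilon=0$, $\beta_1\le\beta_2$, $K,N\ge\tau$ and $\eta\le(1-\beta_1)G/(20L)$. Under Assumption 5.1, in every dimension, a deterministic post-estimation protocol finds a $\delta$-stationary point within $2+C\min\{L,G/(\eta\tau)\}\mathcal F/\delta^2$ rounds.*

This protocol takes at most $\tau$ local steps per round. In this regime, further steps do not improve the worst-case order.

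**Proposition 5.4** (Pre-Estimation Correction). *Let $\epsilon=0$, $\beta_1\le\beta_2$ and*

$$K\ge K_0:=\max\{\tau,\ 100\tau^2dL\mathcal F/\delta^2,\ \mathcal F/(L\eta^2)\}.$$

*Under Assumption 5.1, a pre-estimation protocol with $N=1$ finds a $\delta$-stationary point in two rounds.*

The two rounds are the tracker initialization and the first training round of `FAdamGC`, run with (1) and returning the best local iterate. Since $K_0$ is linear in $d$ for large $d$, the lower and upper bounds apply together.

**Corollary 5.5** (Separation). *Let $\epsilon=0$, $\beta_1\le\beta_2$, $\eta\le G/(L\tau)$ and $\delta^2\le cL\mathcal F$. For all sufficiently large $d$ and all $K\in[K_0,e^{\sqrt d}]$, two rounds suffice under Assumption 5.1 with pre-estimation correction. The optimal worst-case number of rounds with post-estimation correction is $\Theta(L\mathcal F/\delta^2)$.*

Table 1: Rounds to reach a $\delta$-stationary point under Assumption 5.1 and the conditions of each cited result.

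| Method | Rounds |
|---|---|
| Gradient descent, no local steps | $O(1+L\mathcal F/\delta^2)$ |
| Any post-estimation protocol, $\epsilon=0$ (Thm. 5.2a) | $\Omega(\min\{L,G/(\eta\tau)\}\mathcal F/\delta^2)$ |
| Best post-estimation protocol (Thm. 5.3) | $O(1+\min\{L,G/(\eta\tau)\}\mathcal F/\delta^2)$ |
| Pre-estimation correction (Prop. 5.4) | $2$ |

**Remark.** Some dependence on $K$ is unavoidable in Theorem 5.2(b). Setting $\hat v_0=G^2$ freezes the denominator. The optimizer is then linear, and a post-estimation correction can make a client run momentum gradient descent on $f$ itself.

## 6 Conclusion

On high-dimensional problems with large client offsets, post-estimation correction gains no more from Adam's local steps than it can within the optimizer's memory. We proved this for $\epsilon=0$, no running maximum and step sizes in a stable range, whatever the trackers and the server do. Pre-estimation correction has no such limit on the same problems. We do not claim that the lower bound is tight for larger step sizes, for $\epsilon>0$, or with the running maximum.

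# Appendix

## A Analysis of Post-Estimation Protocols (Theorem 5.2)

Put $\ell=610$. Call $u_1,\ldots,u_M$ *regular* if $|\langle u_i,u_l\rangle|\le1/(200M)$ for all $i\ne l$. In that case $\|U_t\|_{\rm op}\le2$ for every $t$. We prove part (a) first, then its lemmas, then part (b).

*Proof of Theorem 5.2(a).* **Scaling.** Let $M=T+1$ and $L'=\min\{L,c_0\lambda\}$, where $c_0\le1$ is the constant of Lemma A.2. Choose scalars $b_i$ with $\sum_ib_i=0$ and $G/4\le|b_i|\le G/2$. This is possible for every $n\ge2$. Set

$$f(x)=\frac{4\ell\delta^2}{L'}\,h_M\!\Big(\frac{L'x}{2\ell\delta}\Big),\qquad f_i(x)=f(x)+b_i\sum_jx_j.$$

For regular vectors, Lemma A.1 shows that $f$ is $L'$-smooth, with initial gap at most $48\ell M\delta^2/L'$. This is at most $\mathcal F$ if $c\le c_0/(96\ell)$. Also $\|\nabla f_i\|_\infty\le G/2+2\delta w\le G$ for large $d$. Hence Assumption 5.1 holds.

Now measure positions and step sizes in units of $2\ell\delta/L'$. Measure gradients, $m$, $\sqrt v$, $G$ and $\epsilon$ in units of $2\delta$. Equations (1)–(2) are unchanged, the objective becomes $h_M$, and the target becomes $\|\nabla h_M\|\le1/2$. In these units,

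$$\theta:=\frac{\eta\,(\tau+K\epsilon/G)}{G}\le c_0.\tag{4}$$

**Virtual run.** Draw $u_1,\ldots,u_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. In the *virtual run*, clients use $h_t$ in place of $h_M$ during round $t$. For each instruction of that round, its *shadow trajectory* is the one obtained by using $h_{t-1}$ instead.

The instructions and shadow trajectories of round $t$ depend only on the seed and $u_1,\ldots,u_{t-1}$. The virtual output $\hat x$ is independent of $u_M$. Let $\mathcal E$ be the event that

- the vectors are regular;
- $|\langle u_i,p(x')\rangle|\le1/4$ for every round $t$, every shadow iterate $x'$ of that round, and every $i\ge t$;
- $|\langle u_M,p(\hat x)\rangle|\le1/4$.

Since $\|p(x)\|\le2R$ everywhere, Hoeffding's inequality gives

$$\Pr(\mathcal E^c)\le2M^2e^{-d/(2(200M)^2)}+2\big(n(K+1)M^2+1\big)e^{-d/(128R^2)}.$$

As $K\le e^{\sqrt d}$, this is at most $0.1$ for large $d$.

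On $\mathcal E$, Lemma A.2 places every virtual iterate $x$ of round $t$ within $1/4$ of its shadow. Since $p$ is $1$-Lipschitz, $|\langle u_i,p(x)\rangle|\le1/2$ for all $i\ge t$. Both $\Psi$ and $\Psi'$ vanish on $(-\infty,1/2]$, so $\nabla h_M(x)=\nabla h_t(x)$. By induction over rounds and steps, the real run equals the virtual run. Lemma A.1(iv) then gives $\|\nabla h_M(\hat x)\|>1/2$.

By Fubini's theorem, some fixed choice of the vectors has $\Pr(\mathcal E)\ge0.9$ over the seed. That choice is necessarily regular. $\square$

Write $x^\circ$ for $x$ clipped entrywise to $[-2w,2w]$.

**Lemma A.1.** *For regular vectors, $0\le t\le M$ and all $x,x'$:*

*(i) $\|\nabla h_t\|_\infty\le w$ and $h_M(0)-\inf h_M\le12M$.*

*(ii) $\|\nabla h_t(x)-\nabla h_t(x')\|\le\ell\|x^\circ-x'^\circ\|$, and*

$$|\partial_jh_t(x)-\partial_jh_t(x')|\le|x_j^\circ-x_j'^\circ|+\ell\sqrt{M/d}\,\|x^\circ-x'^\circ\|.$$

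*(iii) $\|\nabla h_t(x)-\nabla h_{t-1}(x)\|\le69$ for $t\ge1$.*

*(iv) If $|\langle u_M,p(x)\rangle|<1$, then $\|\nabla h_M(x)\|>1/2$.*

*Proof.* Let $y=U_t^\top p(x)$ and $q=\nabla F_t(y)$. Then

$$\nabla h_t(x)=p'(x)\,(U_tq)+\tfrac14p(x),\qquad \|U_tq\|_\infty\le23M/\sqrt d.$$

Part (i) follows from $|p|\le2w$, $P\ge0=P(0)$ and Fact 4.1.

For (ii), both $p$ and $p'$ depend only on $x^\circ$, with Lipschitz constants $1$ and $1/w$. Let $q'$ correspond to $x'$. The change in entry $j$ is at most

$$(23M/R+1/4)\,|x_j^\circ-x_j'^\circ|+|(U_t(q-q'))_j|.$$

Here $\|q-q'\|\le304\|x^\circ-x'^\circ\|$. Both claims follow because $\|U_t\|_{\rm op}\le2$ and each row of $U_t$ has norm at most $\sqrt{M/d}$.

For (iii), $\nabla F_t-(\nabla F_{t-1},0)$ is supported on entries $t-1$ and $t$, whose sizes are at most $46$ and $23$.

For (iv), take $t=M$ and note that $\|U_Mq\|\le46\sqrt M$. If $\|p(x)\|\ge200\sqrt M$, the gradient norm is at least $4$. Otherwise $J=\{j:|x_j|>w\}$ satisfies $\sqrt{|J|/d}\le200\sqrt M/R$. Choose $i$ with $|y_i|<1<|q_i|$. Then

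$$\langle u_i,\nabla h_M(x)\rangle=q_i+\sum_{l\ne i}\langle u_i,u_l\rangle q_l-\big\langle(1-p'(x))u_i,\,U_Mq\big\rangle+\frac{y_i}4.$$

Since $1-p'(x)$ is supported on $J$, the last three terms have total size at most $0.115+0.092+0.25<1/2$. $\square$

**Lemma A.2** (Trajectories Stay Close). *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that (4) holds, the vectors are regular, and $d\ge d_0$. Let $x_k$ and $x'_k$ be a client's trajectories under $h_t$ and $h_{t-1}$ for the same instruction. Then $\|x_k-x'_k\|\le1/4$ for all $k$.*

*Proof.* Let $b$ be the client's offset. Adam's output changes sign when its inputs and $m_0$ do, so we may take $b>0$. In this proof, $\tilde O(\cdot)$ hides a factor $\log d$ and constants depending only on the parameters allowed in $d_0$.

Divide the inputs, $m_0$, $\sqrt{v_0}$ and $\epsilon$ by $b$. Lemma A.3 then applies to each coordinate, with

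$$a_k=\nabla h_t(x_k)/b,\qquad\alpha=w/b,\qquad k_0=N+\lceil\tau\log d\rceil,\qquad\gamma\le1/d.$$

Its conditions hold for large $d$. Note that $K\epsilon^2\le(K\epsilon)^2$.

*Step 1: squared increments.* Let $X_j=\sum_k(x^\circ_{k+1,j}-x^\circ_{k,j})^2$ and $X=\sum_jX_j$. Let $Q_j$ be the quantity $Q$ of Lemma A.3 for coordinate $j$.

The first $k_0$ steps contribute at most $k_0(4w)^2=\tilde O(1/d)$ to $X_j$. Afterwards the correction is constant. Each increment of $x_{k,j}$ is therefore a fixed number plus an error of size at most $\eta|D_{k,j}-1/(1+\epsilon/b)|$. Lemmas A.4 and A.3(i), together with $\eta\tau\le4\theta b$, give

$$X_j\le C\theta^2b^2Q_j+\tilde O(1/d).\tag{5}$$

By Lemma A.1(i)–(ii),

$$b^2\sum_jQ_j\le R^2+\ell^2X,\qquad b^2Q_j\le w^2+2X_j+2\ell^2(M/d)X.\tag{6}$$

Sum (5) over $j$ and use the first inequality of (6). For small $c_0$, the multiple of $X$ on the right can be absorbed, so $X=\tilde O(1)$. Now insert (5) into the second inequality of (6) and absorb again. This gives $Q_j=\tilde O(1/d)$ for every $j$. The same argument applies to $a'_k=\nabla h_{t-1}(x'_k)/b$.

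*Step 2: comparison.* The two trajectories share their starting point, step sizes, initial moments and corrections. Lemma A.3(ii) and Step 1 give

$$|x_{k+1,j}-x'_{k+1,j}|\le\eta\sum_lW_{k,l}\,|a_{l,j}-a'_{l,j}|+\tilde O(1/d).$$

The weights do not depend on $j$, and $\eta\sum_lW_{k,l}\le C\theta b$. Let $Z=\max_k\|x_k-x'_k\|$. By Lemma A.1(ii)–(iii), $b\|a_l-a'_l\|\le69+\ell Z$. Minkowski's inequality yields

$$Z\le C\theta(69+\ell Z)+\tilde O(d^{-1/2}).$$

For small $c_0$ and large $d$, this implies $Z\le1/4$. $\square$

**Lemma A.3** (Accumulated Response of Adam). *Let $|m_0|\le4$, $0\le v_0\le16$ and $\alpha\le1/10$. Let $k_0\ge1$ satisfy $\gamma:=\beta^{k_0}\le1/100$. For $a\in[-\alpha,\alpha]^K$, let $D_k(a)$ be the output of (1) on the scalar inputs $1+a_k$. Put $Q(a)=\sum_{k=1}^K(a_k-a_{k-1})^2$, with $a_0=0$.*

*(i) $\displaystyle\sum_{k_0<k\le K}\Big(D_k(a)-\frac1{1+\epsilon}\Big)^2\le C\big(\tau^2Q(a)+\tau\gamma+K\epsilon^2(\alpha+\gamma)^2\big)$.*

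*(ii) There are weights $W_{k,l}\ge0$, depending only on $\beta_1,\beta_2,\epsilon$, with $\sum_lW_{k,l}\le C(\tau+K\epsilon)$, such that for all $k\le K$ and all $a,a'\in[-\alpha,\alpha]^K$,*

$$\Big|\sum_{i\le k}\big(D_i(a)-D_i(a')\big)\Big|\le\sum_{l\le k}W_{k,l}|a_l-a'_l|+C\tau^2\big(k_0\alpha^2+\gamma+Q(a)+Q(a')\big).$$

*Proof.* In this proof, $O(\cdot)$ hides absolute constants only. Write $Q=Q(a)$.

*Moving averages.* Let $A_k$ and $B_k$ be the moving averages of $a_k$ with rates $\beta_1$ and $\beta_2$. Let $S_k$ be that of $a_k^2$ with rate $\beta_2$. All three start at zero. Put $V_k=S_k-B_k^2$, $\tau_i=\beta_i/(1-\beta_i)$ and $\Delta A_k=A_k-A_{k-1}$, and define $\Delta B_k$ likewise. The recursions give

$$A_k-B_k=\tau_2\Delta B_k-\tau_1\Delta A_k,\qquad V_k=\beta_2V_{k-1}+\tau_2(\Delta B_k)^2.\tag{7}$$

Both $\Delta A$ and $\Delta B$ are moving averages of the increments of $a$. By Jensen's inequality and (7),

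$$\sum_k(\Delta A_k)^2\le Q,\qquad\sum_k(\Delta B_k)^2\le Q,\qquad\sum_kV_k\le\tau^2Q.\tag{8}$$

Let $\bar m_k,\bar v_k$ be the moments for $a=0$, and put $s_k=1-\beta_2^k\ge1/\tau$. Then $|\bar m_k-1|\le5\beta^k$, $|\bar v_k-1|\le15\beta^k$ and $\bar v_k\ge s_k$. Also

$$m_k=\bar m_k+A_k,\qquad v_k=\bar v_k+2B_k+S_k=(\bar v_k-1)+(1+B_k)^2+V_k.$$

Split $D_k=E_k-H_k$, where $E_k=m_k/\sqrt{v_k}$ and $H_k=\epsilon m_k/(v_k+\epsilon\sqrt{v_k})$. For $k>k_0$ we have $v_k\ge1/2$, so

$$E_k=1+\frac{A_k-B_k}{1+B_k}+O(V_k+\beta^k),\qquad H_k=\frac\epsilon{1+\epsilon}+O\big(\epsilon(\alpha+\gamma)\big).\tag{9}$$

Part (i) follows from (7)–(9), using $V_k\le1$ and $\sum_{k>k_0}\beta^k\le\tau\gamma$.

For (ii), define $r_k$ by

$$E_k=\bar m_k\bar v_k^{-1/2}+\Lambda_k+r_k,\qquad\Lambda_k=\bar v_k^{-1/2}A_k-\bar m_k\bar v_k^{-3/2}B_k.$$

The first term does not depend on $a$. We treat $r_k$, $\Lambda_k$ and $H_k$ in turn.

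*The remainder.* Since $|B_k|\le\alpha\bar v_k$ and $S_k\le\alpha^2\bar v_k$, Taylor's theorem gives $r_k=O(\sqrt\tau\alpha^2)$ for every $k$. We use this for $k\le k_0$. For $k>k_0$, (9) gives

$$r_k=-(A_k-B_k)\varphi(B_k)+O(V_k+\beta^k),\qquad\varphi(s)=\frac s{1+s}.$$

Let $I(s)=\int_0^s\varphi$ and $Y_k=\tau_2I(B_k)-\tau_1I(A_k)$, so that $Y_k=O(\tau\alpha^2)$. By (7) and Taylor's theorem,

$$\begin{aligned}(A_k-B_k)\varphi(B_k)&=\tau_2\varphi(B_k)\Delta B_k-\tau_1\varphi(A_k)\Delta A_k+\tau_1\big(\varphi(A_k)-\varphi(B_k)\big)\Delta A_k\\&=Y_k-Y_{k-1}+O\big(\tau^2((\Delta A_k)^2+(\Delta B_k)^2)\big).\end{aligned}$$

Telescoping and (8) give $|\sum_{i\le k}r_i|\le C\tau^2(k_0\alpha^2+\gamma+Q)$. Applied to both $a$ and $a'$, this accounts for the last term in (ii).

*The linear term.* Write

$$\Lambda_k=(A_k-B_k)+(\bar v_k^{-1/2}-1)A_k-(\bar m_k\bar v_k^{-3/2}-1)B_k.$$

As linear forms in $a$, $A_k$ and $B_k$ have nonnegative coefficients with totals at most $1$ and $s_k$. By (7), the first bracket sums to $\tau_2B_k-\tau_1A_k$, which has total weight at most $2\tau$.

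The other two brackets are $O(\beta^ks_k^{-1/2})$ and $O(\beta^ks_k^{-3/2})$, uniformly in $m_0$ and $v_0$. Step $k$ therefore adds weight $O(\beta^ks_k^{-1/2})$. These weights total $O(\tau)$, because

$$\frac{\beta^k}{\sqrt{s_k}}\le\frac{\beta^k}{\sqrt{1-\beta^k}}\le2\tau\Big(\sqrt{1-\beta^k}-\sqrt{1-\beta^{k-1}}\Big).\tag{10}$$

*The $\epsilon$ term.* On the segment joining the values of $(m_k,v_k)$ for $a$ and $a'$, we have $|m|\le4$ and $v\ge s_k/2$. There $|\partial_mH|=\psi$ and $|\partial_vH|\le4\psi/v$, where

$$\psi=\frac\epsilon{v+\epsilon\sqrt v}\le\min\{\epsilon/v,\ v^{-1/2}\}\le C\big(\epsilon+\beta^ks_k^{-1/2}\big).$$

The last step uses the first bound if $\beta^k\le1/2$ and the second otherwise. The differences in $m_k$ and $v_k$ are bounded by fixed combinations of the numbers $|a_l-a'_l|$, with total weights at most $1$ and $3s_k$. Step $k$ therefore adds weight $O(\epsilon+\beta^ks_k^{-1/2})$. By (10), these weights total $O(K\epsilon+\tau)$. Adding them to the weights of the linear term defines $W_{k,l}$. $\square$

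**Lemma A.4.** *Let $\xi_{k+1}=\xi_k+\nu+e_k$ be a finite real sequence, and let $\xi_k^\circ$ be $\xi_k$ clipped to an interval of length $\omega$. Then $\sum_k(\xi^\circ_{k+1}-\xi^\circ_k)^2\le\omega^2+8\sum_ke_k^2$.*

*Proof.* By symmetry, assume $\nu\ge0$. Let $J=\{k:|e_k|\ge\nu\}$. For $k\in J$, the clipped increment has size at most $2|e_k|$, so these steps contribute at most $4\sum e_k^2$.

All other clipped increments lie in $[0,\min\{2\nu,\omega\}]$. Their sum is at most $\omega+2\sum_J|e_k|$, because the total clipped displacement is at most $\omega$. Their squares therefore sum to at most $\omega^2+4\nu\sum_J|e_k|\le\omega^2+4\sum e_k^2$. $\square$

*Proof of Theorem 5.2(b).* In the setting of Lemma A.3, $\sqrt{\hat v_k}\ge0.9\sqrt{1-\beta_2}$. By the reverse triangle inequality, replacing $a$ by $a'$ changes each $\sqrt{v_i}$ with $i\le k$ by at most $\sqrt{1-\beta_2}\sum_{l\le k}|a_l-a'_l|$. The same bound holds for $\sqrt{\hat v_k}$. Hence

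$$|D_k(a)-D_k(a')|\le7\sqrt\tau\sum_{l\le k}|a_l-a'_l|.$$

So the inequality of Lemma A.3(ii) holds with total weight $7\sqrt\tau K^2$ and no remainder. Step 2 of Lemma A.2 applies directly, with $\theta=\eta\sqrt\tau K^2/G$. The rest of the proof is unchanged. $\square$

## B Analysis of the Matching Protocol (Theorem 5.3)

*Proof.* Let $\lambda=G/(\eta\tau)$. One round reveals $\nabla f$ at any chosen point, so gradient descent needs at most $1+2L\mathcal F/\delta^2$ rounds. This suffices if $\lambda\ge L/20$. Otherwise $\tau>400$, since $\eta\le G/(20L)$. Let $K'=\lfloor\tau/400\rfloor\ge\tau/800$.

The first round, at the origin, reveals the constant vector $b=\nabla f_1-\nabla f$. Since $f$ is smooth and bounded below, $\inf\|\nabla f\|=0$, and so $\|b\|_\infty\le G$.

In each later round, client 1 takes $K'$ steps of size $\eta$. It starts at the origin the first time and at its previous endpoint afterwards. The rest of its instruction is

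$$m_0=\nabla f_1(x_1),\qquad v_0=G^2,\qquad z_k=-b/\bar r_k,\qquad\bar r_k^2=\beta_2^kG^2+(1-\beta_2^k)b^2\qquad(k\le K').$$

Let $g_k=\nabla f(x_k)$, $r_k=\sqrt{v_k}$ and $A_k=m_k-b$. Thus $A_k$ is the moving average of $g_k$ with rate $\beta_1$, started at $g_1$. The update is $x_{k+1}=x_k-(\eta/G)q_k$, where

$$q_k=\frac G{r_k}\Big(A_k-\frac b{\bar r_k}(r_k-\bar r_k)\Big).$$

Write $\|g\|_*=(\sum_{k\le K'}\|g_k\|^2)^{1/2}$, and similarly for other sequences. We use three estimates.

- Entrywise, $|b|\le\bar r_k$. Also $1\le G/r_k\le1.01$, because $(1-k/\tau)G^2\le v_k\le G^2$.
- The reverse triangle inequality gives $(r_k-\bar r_k)^2\le(1-\beta_2)\sum_{l\le k}g_l^2$ entrywise. Hence $\|r-\bar r\|_*\le\|g\|_*/20$.
- We have $g_k-A_k=\frac{\beta_1}{1-\beta_1}(A_k-A_{k-1})$. Jensen's inequality, as in (8), and smoothness give $\|g-A\|_*\le\frac{L\eta}{(1-\beta_1)G}\|q\|_*\le\|q\|_*/20$.

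Together these give

$$\|q-g\|_*\le0.01\|g\|_*+\tfrac{1.01}{20}\big(\|q\|_*+\|g\|_*\big),$$

and hence $\|q-g\|_*\le\|g\|_*/2$. Since $L\eta/G\le1$, smoothness yields

$$f(x_{K'+1})-f(x_1)\le-\frac\eta{2G}\big(\|g\|_*^2-\|q-g\|_*^2\big)\le-\frac{3\eta}{8G}\|g\|_*^2.$$

The server knows every $g_k$ and stops as soon as one has norm at most $\delta$. Every round in which it does not stop lowers $f$ by at least $3\eta K'\delta^2/(8G)\ge c\delta^2/\lambda$. There are at most $C\lambda\mathcal F/\delta^2$ such rounds. $\square$

## C Analysis of Pre-Estimation Correction (Proposition 5.4)

*Proof.* The first round reveals $z=\nabla f(0)-\nabla f_1(0)$. In the second, client 1 starts at the origin with zero moments, correction $z$, and step size $\eta'=\sqrt{\mathcal F/(4\tau^2dLK)}\le\eta$. Its input is exactly $g_k=\nabla f(x_k)$. The rest is a standard comparison of deterministic Adam with sign descent.

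Since $\beta_1\le\beta_2$, Jensen's inequality gives $m_k^2\le\tau v_k$. Thus $|D_k|\le\sqrt\tau$ entrywise, and each step has length at most $s=\eta'\sqrt{\tau d}$. Using $\sqrt{v_k}D_k=m_k$, we get entrywise

$$g_kD_k\ge|g_k|-|m_k-g_k|-\sqrt\tau\,\big|\sqrt{v_k}-|g_k|\big|.$$

Set $g_i=0$ for $i\le0$. Then $\|g_{k-l}-g_k\|\le Lsl+\|g_1\|\mathbf 1_{l\ge k}$. Both weight sequences $(1-\beta_i)\beta_i^l$, $l\ge0$, have second moment at most $2\tau^2$ and put mass at most $\beta^k$ on $l\ge k$. The triangle inequality in the weighted norms gives

$$\max\big\{\|m_k-g_k\|,\ \|\sqrt{v_k}-|g_k|\|\big\}\le\sqrt2\tau Ls+\beta^{k/2}\|g_1\|.$$

By smoothness and the Cauchy–Schwarz inequality,

$$f(x_{k+1})\le f(x_k)-\eta'\|g_k\|+4\tau^2dL\eta'^2+2\eta'\sqrt{\tau d}\,\beta^{k/2}\|g_1\|.$$

Sum over $k\le K$, and use $\sum_k\beta^{k/2}\le2\tau$, $\|g_1\|\le\sqrt{2L\mathcal F}$ and $K\ge K_0$. This gives

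$$\min_{k\le K}\|g_k\|\le4\tau\sqrt{\frac{dL\mathcal F}K}+\frac{4\tau^{3/2}\sqrt{2dL\mathcal F}}K\le10\tau\sqrt{\frac{dL\mathcal F}K}\le\delta.\qquad\square$$

Corollary 5.5 follows from Proposition 5.4, Theorem 5.2(a) with $\lambda\ge L$, and the gradient descent bound in Appendix B.
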